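# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR RECURSIVE *M*-ESTIMATES OF AUTOREGRESSIVE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Campbell (1982) proved the strong consistency of a stochastic approximation scheme with bounded influence function for the parameters of a stationary autoregression. We give a short proof of her theorem, based on the supermartingale convergence theorem and one comparison at a fixed lag. Her sign and Lipschitz conditions are kept, as are uniqueness of the root and the usual conditions on the gains. The proof needs only a second moment of the weights, and strong regularity of the process at no particular rate.

*Key words and phrases.* Robustness, stochastic approximation, weak dependence.

**1. Introduction.** Suppose that a strictly stationary process satisfies

$$X_{n+1}=\langle\boldsymbol\theta,\mathbf Y_n\rangle+U_{n+1},\qquad \mathbf Y_n=(X_n,\cdots,X_{n-q+1}),\tag{1.1}$$

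where each innovation $U_{n+1}$ is independent of the past. To estimate $\boldsymbol\theta\in\mathbb R^q$ robustly without storing the data, Campbell (1982) proposed the recursion

$$\mathbf T_{n+1}=\mathbf T_n+a_n\gamma(\mathbf Y_n)\psi(X_{n+1}-\langle\mathbf T_n,\mathbf Y_n\rangle),\tag{1.2}$$

with $\psi$ bounded, and gave twelve conditions under which $\mathbf T_n\to\boldsymbol\theta$ almost surely.

The supermartingale method of Blum (1954) and Robbins and Siegmund (1971) shows that $|\mathbf T_n-\boldsymbol\theta|$ converges. The difficulty is to show that the limit is zero, since $\mathbf T_n$ and $\mathbf Y_n$ are dependent. Campbell, following Sakrison (1964), proves that the errors made by treating them as independent form a convergent series when weighted by $a_n$. This calls for a lag which grows with $n$, a moment inequality for strongly regular processes, and separate estimates of four remainder terms.

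Later general theorems also exploit the sign of the drift. That of Sharia (2008, Theorem 3.1) requires a divergent series of infima of the drift over spherical shells. That of Laruelle and Pagès (2012, Theorem 2.1) requires monotone gains, and a lower bound for the drift which factors into a function of the estimate and a function of the data. When $q\ge2$, neither requirement on the drift is met by (1.2), because the drift vanishes whenever $\mathbf T_n-\boldsymbol\theta$ is orthogonal to $\mathbf Y_n$.

The point of the present note is that the errors need not be summed. The drift toward $\boldsymbol\theta$ is non-negative at every step, so it may be replaced by a smaller function which is bounded and is Lipschitz in the estimate. The mean of this function tends to zero along a subsequence, and one subsequence is all that is required. It therefore suffices to compare $\mathbf T_n$ with $\mathbf T_{n+m}$ for *fixed* $m$, and to let $m\to\infty$ afterwards.

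The individual devices are known. The first step of the proof is the same as Campbell's. A fixed lag is used to bound errors in convex optimization by Duchi, Agarwal, Johansson and Jordan (2012) and by Fort, Juditsky and Liang (2026). Bounding the drift below by a square, as in (4.2), is familiar from that subject and from the analysis of generalized linear models by Kakade, Kalai, Kanade and Shamir (2011). Passing to a bounded minorant in order to avoid moment conditions is in the spirit of Mendelson (2015). What is offered here is their combination into a proof of the full theorem.

The conditions and the theorem are stated in Section 2. Section 3 records the one consequence of weak dependence that is used, Section 4 introduces the minorant, and Section 5 gives the proof. Section 6, which is not needed for the theorem, removes the mixing condition for stable autoregressions.

**2. Statement of results.** Let $\mathscr B_n$ be the $\sigma$-algebra generated by $\{X_k,\ k\le n\}$, so that $U_{n+1}$ is independent of $\mathscr B_n$. Let $\mathbf Y$ and $U$ have the distributions of $\mathbf Y_n$ and $U_n$. All functions are Borel measurable. Put

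$$\Psi(a)=E\psi(U+a),\qquad \mathbf D(\mathbf t)=E\{\gamma(\mathbf Y)\Psi(\langle\boldsymbol\theta-\mathbf t,\mathbf Y\rangle)\}.$$

The manner of starting the recursion is immaterial. We assume only that $\mathbf T_q$ is finite and $\mathscr B_q$-measurable and that (1.2) holds for $n\ge q$. This covers Campbell's convention of replacing unavailable early observations by zeros.

The conditions carry Campbell's labels, with a prime where they have been weakened.

CONDITIONS.

A1: $\psi$ is bounded.

A2: $\gamma(\mathbf y)=\mathbf y g(\mathbf y)$, where $g\ge0$.

A3′: $M_\gamma^2=E|\gamma(\mathbf Y)|^2<\infty$.

A6: $|\Psi(a)-\Psi(b)|\le\alpha|a-b|$ for some $\alpha>0$ and all $a,b$.

A7: $a\Psi(a)\ge0$ for every $a$.

A8′: $\mathbf D(\mathbf t)\ne\mathbf 0$ for $\mathbf t\ne\boldsymbol\theta$.

A9: $a_n>0$, $\sum a_n=\infty$, $\sum a_n^2<\infty$.

A11′: $\beta(m)\to0$ as $m\to\infty$, where $\beta$ is the coefficient (3.1).

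THEOREM. *Under Conditions* A1, A2, A3′, A6, A7, A8′, A9 *and* A11′, *the estimates* (1.2) *converge to* $\boldsymbol\theta$ *almost surely.*

This contains Campbell's theorem. Her A3 asks for a moment of $|\gamma(\mathbf Y)|$ of order $r>2$, which gives A3′. Her A8 makes $\langle\boldsymbol\theta-\mathbf t,\mathbf D(\mathbf t)\rangle$ positive for $\mathbf t\neq\boldsymbol\theta$, which gives A8′. Her A11 asks that $\sum a_n\beta(N(n)-q+1)^{1/2-1/r}<\infty$ for certain lags $N(n)$. As $\sum a_n=\infty$, this forces $\inf\beta=0$, and A11′ follows because $\beta$ is non-increasing. Her remaining conditions are not used: A4 (a moment of $\langle\mathbf Y,\gamma(\mathbf Y)\rangle$), A5 (a moment of $\mathbf T_0$), and A10 and A12 (restrictions on the lags).

Dividing $\psi$ by a positive constant and multiplying the $a_n$ by the same constant leaves (1.2) unchanged and preserves the conditions. From now on, therefore, $|\psi|\le1$, and so $|\Psi|\le1$.

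**3. Strong regularity.** The coefficient of Volkonskii and Rozanov (1959) is

$$\beta(m)=E\,\operatorname*{ess\,sup}_A|P(A\mid\mathscr B_n)-P(A)|,\tag{3.1}$$

where $A$ ranges over the events determined by $\{X_k,\ k\ge n+m\}$. By stationarity it does not depend on $n$. (Another normalization of total variation changes $\beta$ by a factor of 2, which does not affect A11′.) We need only the following standard consequence of the definition.

PROPOSITION 3.1. *Let* $h:\mathbb R^q\times\mathbb R^q\to[0,1]$ *and* $H(\mathbf z)=Eh(\mathbf z,\mathbf Y)$. *If* $\mathbf Z$ *is* $\mathscr B_n$*-measurable and* $m\ge q$, *then*

$$EH(\mathbf Z)\le Eh(\mathbf Z,\mathbf Y_{n+m})+\beta(m-q+1).$$

PROOF. Let $\nu$ be the distribution of $\mathbf Y$ and $\mu$ the conditional distribution of $\mathbf Y_{n+m}$ given $\mathscr B_n$. Then

$$H(\mathbf Z)-E\{h(\mathbf Z,\mathbf Y_{n+m})\mid\mathscr B_n\}=\int h(\mathbf Z,\mathbf y)\,(\nu-\mu)(d\mathbf y)\le\sup_B|\nu(B)-\mu(B)|.$$

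The supremum may be taken over a countable algebra generating the Borel sets. Since $\mathbf Y_{n+m}$ involves only $X_k$ with $k\ge n+m-q+1$, its expected value is at most $\beta(m-q+1)$. ∎

**4. Lemma.** The function to which Proposition 3.1 will be applied is

$$h(\mathbf z,\mathbf y)=\min\{1,g(\mathbf y)\}\,\Psi^2(\langle\mathbf z,\mathbf y\rangle).\tag{4.1}$$

It takes values in $[0,1]$.

LEMMA 4.1. *Under the conditions of the theorem,*

$$h(\mathbf z,\mathbf y)\le\alpha\langle\mathbf z,\gamma(\mathbf y)\rangle\Psi(\langle\mathbf z,\mathbf y\rangle),\tag{4.2}$$

$$|h(\mathbf z,\mathbf y)-h(\mathbf z',\mathbf y)|\le2\alpha|\gamma(\mathbf y)|\,|\mathbf z-\mathbf z'|,\tag{4.3}$$

*and* $H(\mathbf z)=Eh(\mathbf z,\mathbf Y)$ *is continuous, and positive for* $\mathbf z\ne\mathbf 0$.

PROOF. By A7 and continuity, $\Psi(0)=0$. Hence $\Psi^2(a)\le\alpha|a||\Psi(a)|=\alpha a\Psi(a)$ by A6 and A7, and (4.2) follows from A2. Next, $\Psi^2$ has Lipschitz constant $2\alpha$ and $g(\mathbf y)|\mathbf y|=|\gamma(\mathbf y)|$. This gives (4.3), and with A3′ the continuity of $H$. Finally, if $H(\mathbf z)=0$, then $\gamma(\mathbf Y)\Psi(\langle\mathbf z,\mathbf Y\rangle)=\mathbf 0$ a.s. Thus $\mathbf D(\boldsymbol\theta-\mathbf z)=\mathbf 0$, and $\mathbf z=\mathbf 0$ by A8′. ∎

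**5. Almost sure convergence.** The only limit theorem of martingale theory that is needed is Doob's: a supermartingale bounded below by an integrable random variable converges a.s. to a finite limit.

PROOF OF THE THEOREM. We may assume that $\mathbf T_q$ is bounded. Indeed, replacing it by $\boldsymbol\theta$ on $\{|\mathbf T_q|>K\}$ alters the later estimates only on that event, whose probability tends to zero as $K\to\infty$.

Write $\mathbf Z_n=\boldsymbol\theta-\mathbf T_n$ for $n\ge q$. Then

$$\mathbf Z_{n+1}=\mathbf Z_n-a_n\gamma(\mathbf Y_n)\psi(U_{n+1}+\langle\mathbf Z_n,\mathbf Y_n\rangle),\qquad |\mathbf Z_{n+1}-\mathbf Z_n|\le a_n|\gamma(\mathbf Y_n)|,\tag{5.1}$$

so each $\mathbf Z_n$ is square integrable. Expand $|\mathbf Z_{n+1}|^2$ and condition on $\mathscr B_n$, which turns $\psi$ into $\Psi(\langle\mathbf Z_n,\mathbf Y_n\rangle)$ in the cross term. By (4.2),

$$E(|\mathbf Z_{n+1}|^2\mid\mathscr B_n)\le|\mathbf Z_n|^2-\frac{2a_n}{\alpha}h(\mathbf Z_n,\mathbf Y_n)+a_n^2|\gamma(\mathbf Y_n)|^2.\tag{5.2}$$

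The sums $S_n=\sum_{k=q}^{n-1}a_k^2|\gamma(\mathbf Y_k)|^2$ increase to an integrable limit $S$, by A3′ and A9. By (5.2), $|\mathbf Z_n|^2-S_n$ is a supermartingale bounded below by $-S$. Hence

$$\rho=\lim|\mathbf Z_n|\quad\text{exists and is finite a.s.}\tag{5.3}$$

Taking expected values in (5.2) and summing gives $\sum a_nEh(\mathbf Z_n,\mathbf Y_n)<\infty$. Because $\sum a_n=\infty$,

$$\liminf Eh(\mathbf Z_n,\mathbf Y_n)=0.\tag{5.4}$$

Now fix $m\ge q$. Apply Proposition 3.1, and then (4.3), (5.1) and the Cauchy–Schwarz bound $E|\gamma(\mathbf Y_{n+m})||\gamma(\mathbf Y_k)|\le M_\gamma^2$:

$$\begin{aligned}EH(\mathbf Z_n)&\le Eh(\mathbf Z_n,\mathbf Y_{n+m})+\beta(m-q+1)\\&\le Eh(\mathbf Z_{n+m},\mathbf Y_{n+m})+2\alpha M_\gamma^2\sum_{k=n}^{n+m-1}a_k+\beta(m-q+1).\end{aligned}\tag{5.5}$$

The sum has $m$ terms and $a_k\to0$, so (5.4) gives $\liminf_nEH(\mathbf Z_n)\le\beta(m-q+1)$. Let $m\to\infty$. By A11′ and Fatou's lemma,

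$$\liminf H(\mathbf Z_n)=0\quad\text{a.s.}\tag{5.6}$$

On a path with $0<\rho<\infty$, the sequence $\mathbf Z_n$ eventually stays in the compact set $\{\rho/2\le|\mathbf z|\le2\rho\}$, where $H$ has a positive minimum by Lemma 4.1. By (5.6) such paths have probability zero. Thus $\rho=0$ a.s. ∎

**6. An additional result.** Strong regularity entered only through the first line of (5.5). For a stable autoregression a substitute for that line comes from (1.1) itself. This is a real extension, since stable autoregressions with two-valued innovations need not even be strongly mixing (Andrews, 1984).

PROPOSITION 6.1. *If all zeros of* $1-\theta_1x-\cdots-\theta_qx^q$ *lie outside the closed unit disc, the theorem holds with* A11′ *omitted and the other conditions retained.*

PROOF. With the notation and reductions of Section 5, it suffices to show that

$$\delta(m)=\sup_{n\ge q}|EH(\mathbf Z_n)-Eh(\mathbf Z_n,\mathbf Y_{n+m})|\to0\quad\text{as }m\to\infty,$$

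for $\delta(m)$ can then replace $\beta(m-q+1)$ in (5.5). Note that $C=\sup_nE|\mathbf Z_n|$ is finite by (5.2).

Let $A$ be the companion matrix of (1.1), so that $A^m\to0$. Then $\mathbf Y_{n+m}=A^m\mathbf Y_n+\mathbf W$, where $\mathbf W$ is a linear function of $U_{n+1},\cdots,U_{n+m}$ and is independent of $\mathscr B_n$. Take a copy $\mathbf Y'$ of $\mathbf Y$ independent of the process, and set $\mathbf Y^*=A^m\mathbf Y'+\mathbf W$. This vector is distributed as $\mathbf Y$ and is independent of $\mathscr B_n$, so $EH(\mathbf Z_n)=Eh(\mathbf Z_n,\mathbf Y^*)$. The difference $\boldsymbol\Delta=\mathbf Y^*-\mathbf Y_{n+m}=A^m(\mathbf Y'-\mathbf Y_n)$ has a distribution free of $n$, and tends to zero in probability as $m\to\infty$. With $w=\min\{1,g\}$,

$$|h(\mathbf Z_n,\mathbf Y^*)-h(\mathbf Z_n,\mathbf Y_{n+m})|\le|w(\mathbf Y^*)-w(\mathbf Y_{n+m})|+\min\{1,2\alpha|\mathbf Z_n||\boldsymbol\Delta|\}.$$

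Given $\varepsilon>0$, choose a function $v$ with values in $[0,1]$ and some Lipschitz constant $L$ such that $E|w(\mathbf Y)-v(\mathbf Y)|\le\varepsilon$. Taking expected values above yields

$$\delta(m)\le2\varepsilon+E\min\{1,L|\boldsymbol\Delta|\}+P(|\boldsymbol\Delta|>\varepsilon)+2\alpha C\varepsilon.$$

Let $m\to\infty$ and then $\varepsilon\to0$. ∎
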